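\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}

\title{Tight Bounds for Gaussian Mean Testing under Unknown Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of deciding whether the mean of a $d$-dimensional spherical Gaussian is zero or has norm at least $\alpha$, when an unknown region of probability at most $\eps$ is hidden from the observer. Canonne, Gouleakis, Wang and Yang showed that in the window $\eps\lesssim\alpha\lesssim\eps\sqrt{\log(1/\eps)}$ the sample complexity lies between $\Omega(d/\eps)$ and the cost $O(d/\alpha^2)$ of learning the mean. We determine it up to absolute constants. For small $\eps$ and large $d$ it is
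\[
\Theta\Big(\frac{d\,\log(\alpha/\eps)}{\eps\alpha}\,e^{-\alpha^2/(2\eps^2)}\Big).
\]
A dimension polynomial in $1/\eps$ suffices when $\alpha\ge3\eps$, and in large enough dimension the formula holds down to the exact threshold of identifiability. Neither earlier bound is tight in general, and testing can be cheaper than learning by a factor of nearly $1/\eps$.
\end{abstract}

\section{Introduction}

Detecting a signal in white noise is much easier than estimating it. Deciding whether the mean of $\cN(\mu,I_d)$ is zero or has norm at least $\alpha$ takes $\Theta(\sqrt d/\alpha^2)$ samples \cite{DKS17,DKP23}, whereas learning $\mu$ to accuracy $\alpha$ takes $\Theta(d/\alpha^2)$.

Canonne, Gouleakis, Wang and Yang \cite{CGWY25} asked how much of this saving survives \emph{truncation}, in which observations outside an unknown set are silently discarded. They found three regimes, according to the discarded mass $\eps$. For $\alpha\gtrsim\eps\sqrt{\log(1/\eps)}$ the usual tester still works. For $\alpha\lesssim\eps$ no tester exists. In between, the complexity is $\Theta(d)$ when $\eps$ and $\alpha$ are regarded as constants.

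The bounds behind this $\Theta(d)$ are $\Omega(d/\eps)$ and $O(d/\alpha^2)$. They differ by a factor of about $1/\eps$ throughout the intermediate window, and so they leave open whether testing there is really as expensive as learning. This paper closes the gap.

\paragraph{Problem formulation.}
Let $\cN(\mu,I_d,S)$ be $\cN(\mu,I_d)$ conditioned on a measurable set $S\subseteq\R^d$. A tester knows $d$, $\eps$ and $\alpha\in(0,1]$, and receives i.i.d.\ samples from $P=\cN(\mu,I_d,S)$. Both $\mu$ and $S$ are unknown, and $S$ has probability at least $1-\eps$ under $\cN(\mu,I_d)$. We require:
\begin{itemize}
\item \textbf{(Completeness)} when $\mu=0$, the tester accepts with probability at least $2/3$;
\item \textbf{(Soundness)} when $\|\mu\|\ge\alpha$, it rejects with probability at least $2/3$.
\end{itemize}
We write $n^*=n^*(d,\eps,\alpha)$ for the least number of samples with which this is possible.

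\subsection{Our contributions}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $Q=1-\Phi$. The window we study has endpoints
\[
\alpha_-=2\Phi^{-1}\Big(\frac{1+\eps}2\Big)\sim\sqrt{2\pi}\,\eps,
\qquad
\alpha_+=\frac{\varphi(Q^{-1}(\eps))}{1-\eps}\sim\eps\sqrt{2\log(1/\eps)} .
\]
Two Gaussians whose means are $\alpha_-$ apart have total variation distance $\eps$. The value $\alpha_+$ is the largest shift of the mean that truncation can cause, and is where the linear lower bound of \cite{CGWY25} ends. For $\eps$ below an absolute constant, we prove the following.

\begin{itemize}
\item For every $\alpha_-<\alpha\le\alpha_+$ and all $d\ge d_0(\eps,\alpha)$,
\[
n^*=\Theta\Big(\frac{d}{\eps^2}\;Q\Big(\frac\alpha\eps\Big)\log\frac\alpha\eps\Big)
\]
with absolute implied constants (Theorem~\ref{thm:main}). When $\alpha\ge3\eps$, the threshold $d_0$ is at most polynomial in $1/\eps$. So testing is as hard as learning only when $\alpha=O(\eps)$. Also, the coefficient of $d$ stays bounded as $\alpha$ decreases to $\alpha_-$, although the problem is impossible at $\alpha_-$.

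\item In \emph{every} dimension, for $3\eps\le\alpha\le\alpha_+$, the complexity is of order $\sqrt d/\alpha^2+(d/\alpha^2)e^{-\Theta(\alpha^2/\eps^2)}$ (Theorem~\ref{thm:alld}).

\item The untruncated rate $\Theta(\sqrt d/\alpha^2)$ is attained as soon as $\alpha\gtrsim\eps\sqrt{\log\min(2d,1/\eps)}$, and this condition is sharp up to its constant (Corollary~\ref{cor:free}). It weakens the condition $\alpha\gtrsim\eps\sqrt{\log(1/\eps)}$ of \cite{CGWY25}.
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
Accuracy & Lower bound \cite{CGWY25} & Upper bound \cite{CGWY25} & This work\\\hline
$\alpha=C\eps$, $C$ a large constant & $\Omega(d/\eps)$ & $O(d/\eps^2)$ & $\Theta(d/\eps^2)$\\\hline
$\alpha=\eps\sqrt{2b\log(1/\eps)}$, $0<b<1$ & $\Omega(d/\eps)$ & $\tilde O(d/\eps^2)$ & $\tilde\Theta(d/\eps^{2-b})$\\\hline
$\alpha=\alpha_+$ & $\Omega(d/\eps)$ & $\tilde O(d/\eps^2)$ & $\Theta(\frac d\eps\log\log\frac1\eps)$\\\hline
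\end{tabular}
\caption{Sample complexity for $d\ge\poly(1/\eps)$. Tildes hide powers of $\log(1/\eps)$.}
\end{table}

These results concern sample complexity only. Our testers search over nets of the sphere and are not computationally efficient.

\subsection{Related Works}

\paragraph{Testing and learning under truncation.}
The closest work is \cite{CGWY25}. Wang, Oliveira and Gouleakis \cite{WOG26} extend it to distributions with bounded moments or regular medians. Their $\sqrt d$ tester for bounded moments needs the signal to exceed the worst-case bias, which is never the case in our window. Learning a truncated Gaussian was studied in \cite{DGTZ18} for known sets and in \cite{KTZ19} for unknown sets of low complexity. The obstruction to identifiability for arbitrary unknown sets is also from \cite{DGTZ18}. Estimation in the related model of realizable contamination is treated in \cite{DKP26,VPHK26}.

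\paragraph{Robust mean testing.}
Against an adaptive adversary who may replace samples, the complexity is $\tilde\Theta(\sqrt d/\alpha^2+d\eps^2/\alpha^4)$ when $\alpha/\eps$ exceeds a logarithmic factor \cite{Nar22,CHLLN23}. Even if this bound were applied in our window, it would save only logarithmic factors over learning. One tester of \cite{CHLLN23} examines the variance along the empirical mean. Our moment test carries that idea to higher degrees and to further directions.

\paragraph{Techniques we build on.}
Our lower bound uses the hidden-direction method of \cite{DKS17}. The hard instance is that of \cite{CGWY25}, except that the tail is thinned instead of deleted. The factor $\log(\alpha/\eps)$ has a counterpart in the capacity of the negative perceptron \cite{MZZ21}. In the upper bound, chaining with median-of-means estimators follows \cite{BM25}, and setting aside a low-dimensional subspace of anomalous directions follows \cite{DKKLMS18}. Estimating contractions of moments from too few samples to learn the moments themselves is an idea from \cite{KV18}. The main new steps are Lemmas~\ref{lem:square} and~\ref{lem:near}, which show that these measurements always expose a nonzero mean.

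\section{Notation and Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean or operator norm and $\Pi_W$ for the orthogonal projection onto $W$. Let $\gamma_\mu=\cN(\mu,I_d)$ and $\gamma=\gamma_0$, and let $\|F\|_{p,\mu}=\gamma_\mu(|F|^p)^{1/p}$. Here a measure applied to a scalar or vector function denotes the integral, so $P(x)$ is the mean of $P$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute. Throughout, $\eps\le\eps_0$, where the absolute constant $\eps_0$ is chosen after all the others. We put
\[
L=\log(1/\eps),\qquad T=\alpha/\eps,\qquad \nu=\mu/\eps .
\]
The function $\lambda=\varphi/Q=-(\log Q)'$ is increasing, and $s<\lambda(s)<s+1/s$ for $s>0$. Hence $Q(s')\asymp Q(s)$ whenever $s\ge1$ and $s'=s+O(1/s)$. With $z=Q^{-1}(\eps)\sim\sqrt{2L}$ we have $\alpha_+/\eps=\lambda(z)/(1-\eps)=z+O(1/z)$, so
\begin{equation}\label{eq:window}
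\sqrt L\le\alpha_+/\eps\le2\sqrt L,\qquad Q(\alpha_+/\eps)\asymp\eps .
\end{equation}

\paragraph{The removed mass.}
Since $(1-\eps)P\le\gamma_\mu$, we can write $\gamma_\mu=(1-\eps)P+\eps R$ for a probability measure $R\le\gamma_\mu/\eps$. Our testers study the signed measure
\[
\Lambda=\frac{\gamma-(1-\eps)P}{\eps}=R-\frac{\gamma_\mu-\gamma}{\eps}.
\]
When $\mu=0$ it equals $R$. Any nonnegative $F$ with $\Lambda(F)<0$ therefore certifies that $\mu\ne0$. Replacing $P$ by the empirical measure of $n$ samples gives an estimator $\hat\Lambda$ with
\begin{equation}\label{eq:var}
\E\hat\Lambda(F)=\Lambda(F),\qquad \operatorname{Var}\hat\Lambda(F)\le\frac{\|F\|_{2,\mu}^2}{n\eps^2}.
\end{equation}
Call $\mu$ \emph{moderate} if $\|\mu\|\le6\eps\sqrt L$, and let $\beta=36\eps L$. The next three lemmas are routine and are proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:basic}
We have $\|P(x)-\mu\|\le2\eps\sqrt L$, $\operatorname{Cov}(P)\preceq2I_d$, and $R(|F|)\le e\|F\|_{L,\mu}$. If $\mu$ is moderate, then
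\begin{align}
|\Lambda(F)-R(F)|&\le2\|\nu\|\,\|F\|_{2,0},\label{eq:first}\\
|\Lambda(F)-R(F)+\gamma(\ip\nu xF)|&\le\beta\|F\|_{2,0}.\label{eq:second}
\end{align}
\end{lemma}

\begin{lemma}[Mean test, after \cite{DKP23}]\label{lem:mean}
Let $a\in(0,1]$. For a distribution with mean $m$ and covariance at most $2I_d$, a test with $O(\sqrt d/a^2)$ samples accepts if $\|m\|\le a$ and rejects if $\|m\|\ge2a$, with probability $0.99$.
\end{lemma}

We call the mean test on $P$ with $a=2\eps\sqrt L$ \emph{screening}. By Lemma~\ref{lem:basic}, it accepts $\mu=0$ and rejects every $\mu$ that is not moderate. For $\alpha\le\alpha_+$ it costs $O(\sqrt d/\alpha^2)$ samples.

For a unit vector $u$, let $a=\ip\mu u$ and $H=\{x:\ip ux>a/2\}$. Then
\begin{equation}\label{eq:half}
\Lambda(H)=R(H)-\kappa(a),\qquad\text{where }\kappa(a)=\frac{2\Phi(a/2)-1}{\eps}.
\end{equation}
The function $\kappa$ is increasing and $(1/\eps)$-Lipschitz, with $\kappa(\alpha_-)=1$ and $1.1\le\kappa(3\eps)\le1.2$. Also $\alpha_-\ge\sqrt{2\pi}\,\eps$.

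\begin{lemma}[Halfspace test]\label{lem:half}
Let $W$ be a subspace and $0<\eta\le1/40$. With $O(\dim W/(\eta\eps)^2)$ samples, with probability $0.99$, we have $|\hat\Lambda(E)-\Lambda(E)|\le\eta$ for every intersection $E$ of two halfspaces with normals in $W$. On this event, the test that rejects when some $\hat\Lambda(E)<-\eta$ accepts if $\mu=0$ and rejects if $\|\Pi_W\mu\|\ge3\eps$.
\end{lemma}

\section{Testing under Unknown Truncation}\label{sec:main}

\begin{theorem}[Main theorem]\label{thm:main}
There are absolute constants $\eps_0,c,C>0$ such that the following holds for $0<\eps\le\eps_0$. If $\alpha\le\alpha_-$, then $n^*=\infty$. If $\alpha_-<\alpha\le\alpha_+$, there is $d_0(\eps,\alpha)$ such that for all $d\ge d_0(\eps,\alpha)$,
\[
c\,\frac{d\,Q(T)\log T}{\eps^2}\;\le\; n^*(d,\eps,\alpha)\;\le\; C\,\frac{d\,Q(T)\log T}{\eps^2},\qquad T=\frac\alpha\eps .
\]
The lower bound holds for every $d$. For $\alpha\ge3\eps$ one may take $d_0=(e^{T^2}\log(1/\eps))^C\le\eps^{-5C}$.
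\end{theorem}

Since $Q(T)\asymp e^{-T^2/2}/T$, this is the formula in the abstract. A threshold $d_0$ exponential in $T^2$ is unavoidable: for $d\ll e^{T^2}/(T\log T)^2$ the formula falls below the untruncated complexity $\sqrt d/\alpha^2$.

We begin with a simple tester that works in every dimension but loses a constant in the exponent. Section~\ref{sec:sharp} gives the exact rate for $\alpha\ge3\eps$, and Section~\ref{sec:near} treats $\alpha_-<\alpha<3\eps$. Each step of each algorithm uses fresh samples. The lemmas are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{When the Dimension is Arbitrary}

\begin{theorem}\label{thm:alld}
For all $d\ge1$, $\eps\le\eps_0$ and $3\eps\le\alpha\le\alpha_+$,
\[
\frac{\sqrt d+d\,e^{-T^2/2}}{\alpha^2}\;\lesssim\; n^*\;\lesssim\;\frac{\sqrt d+d\,e^{-T^2/300}}{\alpha^2}.
\]
\end{theorem}

A function supported in a Gaussian tail has small variance, so its integral is cheap to estimate in all directions at once. We use two such functions,
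\[
\tau(z)=\operatorname{sign}(z)(|z|-1)_+,\qquad h(z)=(z^{20}-1)_+ .
\]
For $g\in\{\tau,h\}$, a scale $t$ and a unit vector $v$, let $g_v(x)=g(\ip vx/t)$. From now on $t_0\ge16$ is a sufficiently large absolute constant.

\begin{lemma}[Estimating all tails]\label{lem:tails}
Let $t_0\le t\le\alpha_+/\eps$, let $\mu$ be moderate, and let $g\in\{\tau,h\}$. Then $\|g_v\|_{2,0}$ and $\|g_v\|_{2,\mu}$ are at most $t^{-2}$. From $O(dQ(t)\log t/\eps^2)$ samples one can compute a function $\hat g$ such that, with probability $0.99$, $|\hat g(v)-\Lambda(g_v)|\le t^{-2}$ for all unit $v$.
\end{lemma}

The tails of $R$ determine its mean to within $O(t)$. Algorithm~\ref{alg:debias} uses this to cancel most of the bias.

\begin{algorithm}[ht]
\caption{Mean tester with bias correction}\label{alg:debias}
\begin{algorithmic}[1]
\State Run screening, and \Return REJECT if it rejects.
\State Set $t=T/10$ and compute $\hat\tau$ by Lemma~\ref{lem:tails}.
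\State Choose $\hat r\in\R^d$ minimizing $\sup_{\|v\|=1}|t\hat\tau(v)-\ip{\hat r}v|$.
\State \Return the answer of the mean test with $a=\alpha/4$ on samples $(1-\eps)X+\eps\hat r$, $X\sim P$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alld}]
The lower bound follows from Lemma~\ref{lem:lower} below, since $T^2Q(T)\log T\gtrsim e^{-T^2/2}$. For $T\le10t_0$, the upper bound is Lemma~\ref{lem:half} with $W=\R^d$. For larger $T$, run Algorithm~\ref{alg:debias}. After screening we may assume that $\mu$ is moderate.

Let $r=R(x)$. Since $|\tau(z)-z|\le1$, we have $|tR(\tau_v)-\ip rv|\le t$. By \eqref{eq:first} and Lemma~\ref{lem:tails},
\[
\sup_{\|v\|=1}|t\hat\tau(v)-\ip rv|\le t+\frac{1+2\|\nu\|}{t}.
\]
So $\|\hat r-r\|$ is at most twice the right side. The samples in the last step have mean $\tilde\mu=\mu+\eps(\hat r-r)$, and
\[
\|\tilde\mu-\mu\|\le\frac\alpha5+\frac{2\eps+4\|\mu\|}t\le\frac{\alpha+\|\mu\|}4 .
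\]
Thus $\|\tilde\mu\|\le\alpha/4$ if $\mu=0$, and $\|\tilde\mu\|\ge\alpha/2$ if $\|\mu\|\ge\alpha$. Finally, $T^2Q(T/10)\log T\lesssim e^{-T^2/300}$ gives the sample bound.
\end{proof}

\begin{corollary}\label{cor:free}
There is an absolute constant $C$ such that $n^*\asymp\sqrt d/\alpha^2$ whenever $T\ge C\sqrt{\log\min(2d,1/\eps)}$. If $T\le\sqrt{\frac12\log\min(d,1/\eps)}$, then $n^*\gtrsim d^{3/4}/\alpha^2$.
\end{corollary}

\begin{proof}
For the first claim, if $T\ge6\sqrt L$, use the mean test with $a=\alpha/3$. Otherwise $T\ge C\sqrt{\log 2d}$ and $3\eps\le\alpha/6\le\alpha_+$, and Theorem~\ref{thm:alld} applies with accuracy $\alpha/6$. The second claim follows from Lemma~\ref{lem:lower}, since $\alpha\le\alpha_+$ and $e^{-T^2/2}\ge d^{-1/4}$.
\end{proof}

\subsection{When the Dimension is Large and $3\eps\le\alpha\le\alpha_+$}\label{sec:sharp}

\paragraph{Mean Testing Lower Bound.}
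The hard instance spreads the removed mass evenly over a tail of probability about $Q(T)$, in a hidden direction. This cancels the mean, and is harder to notice than deleting a tail of probability $\eps$.

\begin{lemma}\label{lem:lower}
If $\alpha\le\alpha_-$, then $n^*=\infty$. If $\alpha_-<\alpha\le\alpha_+$, then $n^*\gtrsim\sqrt d/\alpha^2+dQ(T)\log T/\eps^2$ for every $d\ge1$.
\end{lemma}

\paragraph{Mean Testing Upper Bound.}
To match this bound, we can afford Lemma~\ref{lem:tails} only at scales $t\ge T-O(1/T)$. This is too coarse for bias correction. We use it instead to isolate the few directions in which $R$ extends beyond $t$.

\begin{lemma}[Removing heavy directions]\label{lem:peel}
Let $t_0\le t\le\alpha_+/\eps$ and let $\mu$ be moderate. From $O(dQ(t)\log t/\eps^2)$ samples one can compute a subspace $W$ of dimension at most $L^{21}$ such that, with probability $0.99$,
\begin{equation}\label{eq:light}
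R(h_v)\le6t^{-2}\qquad\text{for all unit }v\in W^\perp .
\end{equation}
\end{lemma}

The halfspace test handles $W$. On $V=W^\perp$ we look for a polynomial $G$ with $\Lambda(G^2)<0$, in directions that are defined by the moments of $\Lambda$ itself.

Fix an integer $k\ge1$. A \emph{monomial over} a list of vectors is a product of at most $k$ linear forms $\ip wx$ with $w$ in the list. Repeated factors and the empty product are allowed. Let $\cW_0$ list an orthonormal basis of $W$. Form $\cW_{i+1}$ by appending to $\cW_i$ the vector $\Pi_V\Lambda(xF)$ for every monomial $F$ over $\cW_i$. Lists are indexed formally, so their lengths depend only on $k$ and $\dim W$. Define
\[
M_k=\big(\Lambda(FF')\big)_{F,F'},\qquad F,F'\text{ monomials over }\cW_k .
\]
If $\mu=0$, then $M_k\succeq0$. We have too few samples to learn the vectors of $\cW_k$, but we can still estimate $M_k$.

\begin{lemma}[Estimating the moment matrix]\label{lem:moments}
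For each $k$ there is $C_k$ with the following property. Let $\mu$ be moderate, $\dim W\le L^{22}$, $\rho\in(0,1]$ and $d\ge(L/\rho)^{C_k}$. From at most $\rho d/\eps^2$ samples one can compute a symmetric matrix $\hat M_k$ such that $\|\hat M_k-M_k\|\le\rho$ with probability $0.99$.
\end{lemma}

The \emph{moment test} with parameters $(k,\rho)$ rejects if $\lambda_{\min}(\hat M_k)<-\rho$. On the event of the lemma, it accepts if $\mu=0$ and rejects if $\lambda_{\min}(M_k)<-2\rho$.

\begin{lemma}[A negative square of constant degree]\label{lem:square}
There are absolute constants $D$ and $C$ with the following property. Let $t_0\le t\le\alpha_+/\eps$, let $\mu$ be moderate, and suppose that \eqref{eq:light} holds. If $\|\Pi_V\nu\|^2\ge t^2+D$, then $\lambda_{\min}(M_{18})\le-t^{-C}$.
\end{lemma}

The slack $D$ is an additive constant, which makes the rate tight. The degree does not grow with $t$, which makes $d_0$ polynomial.

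\begin{algorithm}[ht]
\caption{Sample-optimal mean tester}\label{alg:sharp}
\begin{algorithmic}[1]
\State Run screening.
\State Set $t=\sqrt{T^2-D-9}$ and compute $W$ by Lemma~\ref{lem:peel}.
\State Run the halfspace test on $W$ with $\eta=1/40$.
\State Run the moment test with $k=18$ and $\rho=Q(T)$.
\State \Return REJECT if any of the three tests rejects, and ACCEPT otherwise.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}, except for the upper bound when $\alpha<3\eps$]
Lemma~\ref{lem:lower} gives the impossibility and the lower bound. Let $T_0$ be a large absolute constant. For $3\le T\le T_0$, use Lemma~\ref{lem:half} with $W=\R^d$. For $T>T_0$, run Algorithm~\ref{alg:sharp}. We choose $T_0$ so that $t\ge t_0$ and $t^{-C}>2Q(T)$, with $C$ from Lemma~\ref{lem:square}.

If $\mu$ is not moderate, screening rejects. Otherwise all four steps meet their guarantees with probability at least $0.96$, and we assume that they do.

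\emph{Completeness.} If $\mu=0$, all three tests accept.

\emph{Soundness.} Let $\|\mu\|\ge\alpha$. If $\|\Pi_W\nu\|\ge3$, the halfspace test rejects. Otherwise $\|\Pi_V\nu\|^2\ge T^2-9=t^2+D$, and the moment test rejects by Lemma~\ref{lem:square}.

\emph{Sample size.} Since $t=T-O(1/T)$, we have $Q(t)\asymp Q(T)$, so step 2 uses $O(dQ(T)\log T/\eps^2)$ samples. The other steps use $O((\sqrt d+L^{21}+dQ(T))/\eps^2)$. For a large absolute constant $C'$ and $d\ge(L/Q(T))^{C'}$, this is $O(dQ(T)/\eps^2)$ and Lemma~\ref{lem:moments} applies. Finally, $1/Q(T)\le e^{T^2}\le\eps^{-4}$.
\end{proof}

\subsection{When the Accuracy is Near the Identifiability Threshold: $\alpha_-<\alpha<3\eps$}\label{sec:near}

Here we must show that $O(d/\eps^2)$ samples suffice, however small $\alpha-\alpha_-$ is. That many samples locate the direction of $\mu$ to within a small constant angle. The lists $\cW_i$ then refine this direction, at the price of a larger $d_0$ only.

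\begin{lemma}[Refining a direction]\label{lem:near}
There is an absolute constant $s_0\in(0,1]$ with the following property. For $\alpha_-<\alpha<3\eps$, there are $k$ and $\rho\in(0,1]$, depending only on $\eps$ and $\alpha$, such that $\lambda_{\min}(M_k)<-2\rho$ whenever
\[
\alpha\le\|\mu\|\le3\eps,\qquad \dim W\le L^{22},\qquad\|\Pi_V\nu\|\le s_0,
\]
and \eqref{eq:light} holds with $t=t_0$.
\end{lemma}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Let $\eta=(s_0/15)^2$ and $H_v=\{x:\ip vx>0\}$. The tester proceeds as follows.
\begin{enumerate}
\item Run the halfspace test on $\R^d$ with this $\eta$. Using the same $\hat\Lambda$, pick a unit vector $v_0$ minimizing $\hat\Lambda(H_{v_0})$.
\item Let $W$ be spanned by $v_0$ and the subspace of Lemma~\ref{lem:peel} for $t=t_0$.
\item Run the moment test with the parameters of Lemma~\ref{lem:near}. Reject if either test rejects.
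\end{enumerate}
For $d\ge d_0=(L/\rho)^{C_k}$, this uses $O(d/\eps^2)$ samples, with an absolute constant. As before, assume that each step meets its guarantee. Then the tester accepts $\mu=0$.

Suppose that $\|\mu\|\ge\alpha$ and that step 1 accepts. Then $\sqrt{2\pi}\le\|\nu\|<3$. Let $u=\mu/\|\mu\|$, and note that $\beta\le\eta$ because $\eps\le\eps_0$. By \eqref{eq:second},
\[
\Lambda(H_u)\le1-\|\nu\|/\sqrt{2\pi}+\beta\le\eta,
\]
and hence $\Lambda(H_{v_0})\le3\eta$. Acceptance in step 1 gives $\Lambda(H_{v_0}\cap H_u)\ge-2\eta$. So $E=H_{v_0}\setminus H_u$ has $\Lambda(E)\le5\eta$. On the other hand, \eqref{eq:second} gives
\[
\Lambda(E)\ge-\gamma(\ip\nu x\one_E)-\beta=\|\nu\|\,\frac{1-\ip{v_0}u}{2\sqrt{2\pi}}-\beta\ge\frac{\|v_0-u\|^2}4-\eta .
\]
Thus $\|v_0-u\|^2\le24\eta$ and $\|\Pi_V\nu\|\le3\sqrt{24\eta}\le s_0$. By Lemma~\ref{lem:near}, the moment test rejects.
\end{proof}

\section{Conclusion and Future Work}

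In high dimension, the cost of testing under unknown truncation falls from $\Theta(d/\eps^2)$ just above $\alpha_-$ to $\Theta((d/\eps)\log\log(1/\eps))$ at $\alpha_+$, following the Gaussian tail at $\alpha/\eps$.

Three matters are not settled here. For $d<d_0$, Theorem~\ref{thm:alld} leaves a constant in the exponent undetermined and does not cover $\alpha<3\eps$. In the range $\alpha_+<\alpha<6\eps\sqrt{\log(1/\eps)}$, our upper bounds persist by monotonicity, but we do not claim that they are tight. Finally, we do not know whether a polynomial-time tester can approach the rate of Theorem~\ref{thm:main}.

\begin{thebibliography}{99}\small
\bibitem{BM25} D.~Bartl and S.~Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116, 2025.
\bibitem{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CGWY25} C.~L.~Canonne, T.~Gouleakis, Y.~Wang and J.~Q.~Yang. Gaussian mean testing under truncation. AISTATS 2025. arXiv:2504.04682.
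\bibitem{CHLLN23} C.~L.~Canonne, S.~B.~Hopkins, J.~Li, A.~Liu and S.~Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. FOCS 2023. arXiv:2307.10273.
\bibitem{DGTZ18} C.~Daskalakis, T.~Gouleakis, C.~Tzamos and M.~Zampetakis. Efficient statistics, in high dimensions, from truncated samples. FOCS 2018.
\bibitem{DKKLMS18} I.~Diakonikolas, G.~Kamath, D.~M.~Kane, J.~Li, A.~Moitra and A.~Stewart. Robustly learning a Gaussian: getting optimal error, efficiently. SODA 2018.
\bibitem{DKP23} I.~Diakonikolas, D.~M.~Kane and A.~Pensia. Gaussian mean testing made simple. SOSA 2023.
\bibitem{DKP26} I.~Diakonikolas, D.~M.~Kane and T.~Pittas. High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798, 2026.
\bibitem{DKS17} I.~Diakonikolas, D.~M.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
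\bibitem{KV18} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. NeurIPS 2018. arXiv:1805.01626.
\bibitem{KTZ19} V.~Kontonis, C.~Tzamos and M.~Zampetakis. Efficient truncated statistics with unknown truncation. FOCS 2019.
\bibitem{MZZ21} A.~Montanari, Y.~Zhong and K.~Zhou. Tractability from overparametrization: the example of the negative perceptron. arXiv:2110.15824, 2021.
\bibitem{Nar22} S.~Narayanan. Private high-dimensional hypothesis testing. COLT 2022.
\bibitem{Nel73} E.~Nelson. The free Markoff field. \emph{J.\ Funct.\ Anal.} 12, 1973.
\bibitem{VPHK26} K.~A.~Verchand, A.~Pensia, S.~Haque and R.~Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.
\bibitem{WOG26} Y.~Wang, R.~I.~Oliveira and T.~Gouleakis. Mean testing under truncation beyond Gaussian. arXiv:2605.01335, 2026.
\end{thebibliography}

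\appendix

\section{Omitted proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
For a unit vector $v$ and $s>0$, Jensen's inequality and $R\le\gamma_\mu/\eps$ give $\exp(sR(\ip v{x-\mu}))\le e^{s^2/2}/\eps$. Taking $s=\sqrt{2L}$ shows that $\|R(x-\mu)\|\le\sqrt{2L}$. The bias bound follows from $\mu-P(x)=\frac\eps{1-\eps}R(x-\mu)$.

Next, $\operatorname{Cov}(P)\preceq P((x-\mu)(x-\mu)^\top)\preceq I_d/(1-\eps)$, and $R(|F|)\le R(|F|^L)^{1/L}\le\eps^{-1/L}\|F\|_{L,\mu}$, where $\eps^{-1/L}=e$.

Finally, for $\|\mu\|\le1$ the likelihood ratio $\ell=d\gamma_\mu/d\gamma$ satisfies
\[
\|\ell-1\|_{2,0}^2=e^{\|\mu\|^2}-1\le4\|\mu\|^2,\qquad
\|\ell-1-\ip\mu x\|_{2,0}^2=e^{\|\mu\|^2}-1-\|\mu\|^2\le\|\mu\|^4 .
\]
Cauchy--Schwarz gives \eqref{eq:first} and \eqref{eq:second}, since $\|\mu\|^2/\eps\le\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
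Let $\Sigma$ be the covariance, and let $Z$ be the inner product of two independent empirical means of $n$ samples each. Then $\E Z=\|m\|^2$ and
\[
\operatorname{Var}Z=\frac{\operatorname{tr}\Sigma^2}{n^2}+\frac{2m^\top\Sigma m}n\le\frac{4d}{n^2}+\frac{4\|m\|^2}n .
\]
Reject if $Z>2a^2$, and apply Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Over a class of sets of VC dimension $K$, the expected maximal deviation of an empirical measure of $n$ samples is $O(\sqrt{K/n})$ \cite[Chapter 13]{BLM13}. Our class has $K=O(\dim W)$, and $|\hat\Lambda-\Lambda|$ is at most $1/\eps$ times this deviation. Markov's inequality gives the first claim. If $\mu=0$, then $\Lambda(E)\ge0$ for all $E$. If $\|\Pi_W\mu\|\ge3\eps$, then \eqref{eq:half} with $u$ along $\Pi_W\mu$ gives $\Lambda(H)\le-0.1<-2\eta$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:main}}\label{app:upper}

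\begin{proof}[Proof of Lemma~\ref{lem:tails}]
\emph{Norms.} By \eqref{eq:window}, $\|\mu\|\le1/t$. For $s\ge0$, the density of $\ip vx$ under $\gamma_\mu$ at $\pm(t+s)$ is therefore at most
\[
\varphi(t+s)e^{1+s/t}\lesssim tQ(t)e^{-ts/2}.
\]
The function $g$ vanishes on $[-1,1]$. At $z=\pm(1+s/t)$ we have $|g'(z)|\le20(1+s/t)^{19}$ and $|g(z)|\le20(s/t)(1+s/t)^{19}$. Integrating over $s$ gives
\begin{equation}\label{eq:norms}
\|g_v\|_{2,\mu}\lesssim\sqrt{Q(t)}/t^2,\qquad\|g'(\ip vx/t)\|_{2,\mu}\lesssim\sqrt{Q(t)} .
\end{equation}
Let $v$ move along a great circle with unit velocity $\dot v\perp v$. The derivative of $g_v(x)$ is $t^{-1}g'(\ip vx/t)\ip{\dot v}x$, and its two random factors are independent under $\gamma_\mu$. Hence, for unit vectors $v$ and $v'$,
\begin{equation}\label{eq:lip}
\|g_v-g_{v'}\|_{2,\mu}\lesssim\|v-v'\|\sqrt{Q(t)}/t .
\end{equation}
These bounds also hold with $0$ in place of $\mu$. The first claim follows from \eqref{eq:norms} when $t_0$ is large.

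\emph{Chaining.} Let $n=\lceil C_1dQ(t)\log t/\eps^2\rceil$ and $J=\lceil\log_2(1/\eps)\rceil$. For $0\le j\le J$, take a $(2^{-j}/t)$-net of the sphere with at most $(3t2^j)^d$ points, and let $\pi_jv$ be a point of this net nearest to $v$. Then
\[
g_{\pi_Jv}=g_{\pi_0v}+\sum_{j=1}^J(g_{\pi_jv}-g_{\pi_{j-1}v}).
\]
As $v$ varies, term $j$ ranges over $\exp(O(d(j+\log t)))$ functions. By \eqref{eq:norms} and \eqref{eq:lip}, each has $\|\cdot\|_{2,\mu}$-norm $O(2^{-j}\sqrt{Q(t)}/t^2)$.

For each such function $F$, split the $n$ samples into $b_j=\lceil C_2d(j+\log t)\rceil$ blocks of size $\lfloor n/b_j\rfloor$, and take the median of $\hat\Lambda(F)$ over the blocks. The blocks are nonempty, because $b_j\lesssim dL$ while $n\gtrsim d/\eps$ by \eqref{eq:window}. By \eqref{eq:var} and the inequalities of Chebyshev and Hoeffding, the error is $O(\|F\|_{2,\mu}\sqrt{b_j/(n\eps^2)})$ except with probability $e^{-b_j/8}$. For large $C_2$, a union bound shows that all these estimates succeed with probability $0.99$.

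Let $\hat g(v)$ be the sum of the $J+1$ estimates. Then
\[
|\hat g(v)-\Lambda(g_{\pi_Jv})|\lesssim\frac{\sqrt{Q(t)}}{t^2}\sum_{j\ge0}2^{-j}\sqrt{\frac{d(j+\log t)}{n\eps^2}}\lesssim\frac1{\sqrt{C_1}\,t^2}.
\]
Since $|\Lambda|\le(\gamma+\gamma_\mu)/\eps$ and $2^{-J}\le\eps$, \eqref{eq:lip} also gives $|\Lambda(g_v-g_{\pi_Jv})|\lesssim\sqrt{Q(t)}/t^2$. Each of the two errors is at most $t^{-2}/2$ when $C_1$ and $t_0$ are large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
Compute $\hat h$ by Lemma~\ref{lem:tails}, and assume that it is accurate. Since $h_v$ is even, $\gamma(\ip\nu xh_v)=0$. So \eqref{eq:second} gives $|\hat h(v)-R(h_v)|\le2t^{-2}$ for all unit $v$.

Start with $W=\{0\}$. While some unit $v\perp W$ has $\hat h(v)>4t^{-2}$, add it to $W$. On termination, \eqref{eq:light} holds.

Let $v_1,\dots,v_K$ be the orthonormal vectors added. Each has $R(h_{v_i})>2t^{-2}$ and $\gamma_\mu(h_{v_i})\le t^{-2}$. So $F=\sum_i(h_{v_i}-\gamma_\mu(h_{v_i}))$ has $R(F)\ge Kt^{-2}$. Under $\gamma_\mu$ the summands are independent and centered. For $p\ge2$, the $p$-norm of a sum of $K$ such variables is $O(\sqrt{pK})$ times their largest $p$-norm, by the Marcinkiewicz--Zygmund inequality \cite[Chapter 15]{BLM13}. Together with Lemma~\ref{lem:basic} and $h(z)\le z^{20}$, this gives
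\[
Kt^{-2}\le e\|F\|_{L,\mu}\lesssim\sqrt{LK}\,\max_i\|h_{v_i}\|_{L,\mu}\lesssim\sqrt{LK}\,L^{10}t^{-20}.
\]
Thus $K\le L^{21}$ for large $t_0$. If $\hat h$ is inaccurate and this bound is exceeded, output $\{0\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
In this proof, $\poly$ stands for $(L/\rho)^C$, where $C$ depends only on $k$ and may change between occurrences. For $j\le2k$, consider the multilinear form
\[
\Lambda_j(w_1,\dots,w_j)=\Lambda\Big(\prod_{i\le j}\ip{w_i}x\Big).
\]
Lemma~\ref{lem:basic} gives $|\Lambda(F)|\le e\|F\|_{L,\mu}+12\sqrt L\|F\|_{2,0}$. By H\"older's inequality and Gaussian moment bounds,
\begin{equation}\label{eq:op}
|\Lambda_j(w_1,\dots,w_j)|\le\poly\cdot\prod_i\|w_i\|.
\end{equation}

For $B\ge1$, call a random vector $\hat w$ a \emph{$B$-estimator} of $w$ if
\[
\E\hat w=w,\qquad\|w\|^2\le B,\qquad\operatorname{Cov}(\hat w)\preceq(B/d)I_d .
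\]
Then $\E\|\hat w\|^2\le2B$. A known vector of norm at most one is a $1$-estimator of itself.

Let $\hat w_1,\dots,\hat w_j$ be independent $B$-estimators of $w_1,\dots,w_j$. Let $\hat\Lambda$ come from a fresh batch of $n_0$ samples, and put $N=d/(n_0\eps^2)$. By multilinearity, $Y=\hat\Lambda(\prod_i\ip{\hat w_i}x)$ is unbiased for $\Lambda_j(w_1,\dots,w_j)$. We bound its variance by conditioning on the $\hat w_i$.
\begin{itemize}
\item By \eqref{eq:var}, the conditional variance has expectation at most $\poly\cdot(2B)^jN/d$.
\item The conditional mean is $\Lambda_j(\hat w_1,\dots,\hat w_j)$. By \eqref{eq:op}, as a function of $\hat w_i$ alone it is a linear form of norm at most $\poly\cdot\prod_{l\ne i}\|\hat w_l\|$. By the Efron--Stein inequality, its variance is at most $j\cdot\poly\cdot(2B)^{j-1}B/d$.
\end{itemize}
Therefore
\begin{equation}\label{eq:Y}
\operatorname{Var}Y\le\poly\cdot(1+N)B^j/d .
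\end{equation}
Now let $j\le k$, and apply \eqref{eq:Y} with the additional known factor $\ip{\Pi_Vv}x$, for an arbitrary unit vector $v$. Together with \eqref{eq:op}, this shows that $\Pi_V\hat\Lambda(x\prod_i\ip{\hat w_i}x)$ is a $B'$-estimator of $\Pi_V\Lambda(x\prod_i\ip{w_i}x)$, with $B'=\poly\cdot(1+N)B^{k+1}$.

Apply this construction recursively, using separate batches for every occurrence of a vector. The recursion has depth at most $k$, so each entry of $M_k$ uses a number of batches bounded in terms of $k$. There are at most $\poly$ entries. For $d\ge\poly$, the budget of $\rho d/\eps^2$ samples thus allows a common batch size $n_0\ge1$ with $N\le\poly$.

Every vector of $\cW_k$ then has a $\poly$-estimator. By \eqref{eq:Y}, every entry of $M_k$ has an unbiased estimator of variance at most $\poly/d$. Estimating the upper triangle and reflecting it gives $\E\|\hat M_k-M_k\|^2\le\poly/d$. Markov's inequality finishes the proof.
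\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Rescale by setting
\[
\delta=t^{-2},\qquad y=\Pi_Vx/t,\qquad\theta=\Pi_V\nu/t ,
\]
so that $\|\theta\|^2\ge1+D\delta$. For a unit vector $v\in V$, let $y_v=\ip vy$, and let $\bar y_v$ be the point of $[-1,1]$ nearest to $y_v$. Under $\gamma$ we have $y_v\sim\cN(0,\delta)$. No implied constant below depends on $D$, which we take large.

\emph{Two estimates.} By \eqref{eq:window}, $\beta\le\delta$. For a polynomial $F$ in $y$, \eqref{eq:second} and Gaussian integration by parts give
\begin{equation}\label{eq:ibp}
\Lambda(F)=R(F)-\gamma(\ip\theta{\nabla_yF})+O(\delta\|F\|_{2,0}).
\end{equation}
Next, let $f$ be a bivariate polynomial of degree at most $20$ with coefficients $O(1)$. If $z=\max(|y_u|,|y_v|)>1$, the mean value theorem bounds $|f(y_u,y_v)-f(\bar y_u,\bar y_v)|$ by $O(z^{19}(z-1))=O(h(z))$. So \eqref{eq:light} gives, for unit $u,v\in V$,
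\begin{equation}\label{eq:clip}
R(f(y_u,y_v))=R(f(\bar y_u,\bar y_v))+O(\delta).
\end{equation}

Let $\psi$ be the Chebyshev polynomial of degree $9$. It is odd, $|\psi|\le1$ on $[-1,1]$, and $\psi'(0)=9$. Hence $\gamma(\psi'(y_v))=9+O(\delta)\ge8.5$ and $\gamma(\psi(y_v)\psi'(y_v))=0$. Put $G_{c,v}=c+\psi(y_v)$. For $0\le c\le2$ and $\ip\theta v\ge0$, \eqref{eq:ibp} yields
\begin{equation}\label{eq:sq}
\Lambda(G_{c,v}^2)\le R(G_{c,v}^2)-17c\ip\theta v+O(\delta).
\end{equation}
By \eqref{eq:clip}, $R(G_{1,v}^2)\le4+O(\delta)$. Therefore
\begin{equation}\label{eq:aligned}
\ip\theta v\ge\tfrac13\quad\Longrightarrow\quad\Lambda(G_{1,v}^2)\le4-\tfrac{17}3+O(\delta)\le-\delta .
\end{equation}

\emph{The first direction.} Let $r=R(y)$ and $m=-\Lambda(y)=\theta-r$. Since $z\le1+h(z)$, \eqref{eq:light} gives $\|r\|\le1+6\delta$. For large $D$, it follows that $\|m\|\ge\delta$ and $\|\theta\|^2-\|r\|^2\ge D\delta/2$. Let $u=m/\|m\|$ and $\sigma=\ip\theta u$. Expanding $\|r\|^2=\|\theta-m\|^2$ and using the AM--GM inequality,
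\begin{equation}\label{eq:sigma}
\sigma=\frac{\|\theta\|^2-\|r\|^2+\|m\|^2}{2\|m\|}\ge\sqrt{\|\theta\|^2-\|r\|^2}\ge\sqrt{D\delta/2}.
\end{equation}
Let $a=R(\psi(y_u)^2)$. In each of three cases we find $G=G_{c,v}$ with $\Lambda(G^2)\le-\delta$.

\emph{Case 1: $\sigma\ge1/3$.} Take $G=G_{1,u}$ and apply \eqref{eq:aligned}.

\emph{Case 2: $\sigma<1/3$ and $a\le16\sigma^2$.} Take $G=G_{4\sigma,u}$. Then $R(G^2)\le(4\sigma+\sqrt a)^2\le64\sigma^2$. By \eqref{eq:sq} and \eqref{eq:sigma}, $\Lambda(G^2)\le-4\sigma^2+O(\delta)\le-\delta$.

\emph{Case 3: $\sigma<1/3$ and $a>16\sigma^2$.} We show that a second direction,
\[
w=\Lambda\big(y\,\psi(y_u)^2\big)\in V,
\]
is well aligned with $\theta$. By \eqref{eq:sigma}, $\|\theta\|^2\le\|r\|^2+\sigma^2\le2$. For a unit vector $v\in V$, the derivative of $y_v\psi(y_u)^2$ along $\theta$ is thus a polynomial in $(y_u,y_v)$ with coefficients $O(1)$. It has no term of degree below $2$, so its $\gamma$-mean is $O(\delta)$. By \eqref{eq:ibp} and \eqref{eq:clip},
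\begin{equation}\label{eq:w}
\ip wv=R\big(\bar y_v\psi(\bar y_u)^2\big)+O(\delta),\qquad R\big(\psi(\bar y_u)^2\big)=a+O(\delta).
\end{equation}
In particular, $\|w\|\le a+O(\delta)$.

Write $\theta=\sigma u+\sigma'u'$, where $u'\in V$ is a unit vector orthogonal to $u$ and $\sigma'\ge\sqrt{1-\sigma^2}\ge1-\sigma^2$. Since $m\perp u'$, we have $R(y_{u'})=\ip r{u'}=\sigma'$. Hence $R(1-\bar y_{u'})\le\sigma^2+O(\delta)$. Using $1-\bar y_{u'}\ge0$ and $\psi(\bar y_u)^2\le1$ in \eqref{eq:w}, we get
\[
\ip w{u'}\ge a-R(1-\bar y_{u'})-O(\delta)\ge a-\sigma^2-O(\delta).
\]
Since $a>16\sigma^2\ge8D\delta$, for large $D$ we have $\ip w{u'}\ge0.9a$ and $\delta\le\|w\|\le1.1a$. So $v=w/\|w\|$ satisfies
\[
\ip\theta v\ge\sigma'\ip{u'}v-\sigma\ge\frac89\cdot\frac9{11}-\frac13>\frac13 .
\]
Take $G=G_{1,v}$ and apply \eqref{eq:aligned}.

\emph{Coefficients.} The vector $m$ equals $-\Pi_V\Lambda(x)/t$, and $\Pi_V\Lambda(x)$ belongs to $\cW_1$. Since $\|m\|\ge\delta$, expanding $\psi^2$ writes $w$ as a combination of $O(1)$ vectors of $\cW_2$ (for $k=18$) with coefficients at most $t^{O(1)}$ in absolute value. In Case 3 we also have $\|w\|\ge\delta$. In every case, then, $G$ is a combination of monomials over $\cW_2$ whose coefficient vector $b$ has norm at most $t^{O(1)}$. As $b^\top M_{18}b=\Lambda(G^2)\le-\delta$, the lemma follows.
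\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
Let $\Delta=\kappa(\alpha)-1\in(0,1)$ and $s_i=2^{-i}s_0$. By \eqref{eq:light}, $R(\ip vx^{20})\le2t_0^{20}$ for unit $v\in V$. H\"older's inequality then gives, for every measurable set $E$,
\begin{equation}\label{eq:holder}
\|\Pi_VR(x\one_E)\|\lesssim R(E)^{19/20}.
\end{equation}
Polynomials are dense for the $4$-norm of $\cN(0,1)$. Fix a polynomial $p$ within $c\eps\Delta$ of $\one_{(0,\infty)}$ in that norm, where $c$ is a small absolute constant. It depends only on $\eps$ and $\alpha$.

We construct vectors $\nu_i$ with $\|\nu-\nu_i\|\le s_i$, starting from $\nu_0=\Pi_W\nu$. Since $2\le\|\nu\|\le3$, each has $\|\nu_i\|\ge1$ and $\ip\nu{\nu_i}>0$. Given $\nu_i$, set
\[
u=\frac{\nu_i}{\|\nu_i\|},\qquad a=\ip\mu u,\qquad H=\{x:\ip ux>a/2\},\qquad G(x)=p(\ip ux-a/2).
\]
Under $\gamma$ and $\gamma_\mu$, the argument of $p$ has law $\cN(-a/2,1)$ and $\cN(a/2,1)$ respectively. By Cauchy--Schwarz, $\|G-\one_H\|_{2,0}$ and $\|G-\one_H\|_{2,\mu}$ are at most $2c\eps\Delta$. Since $|\Lambda|\le(\gamma+\gamma_\mu)/\eps$, for small $c$ we get
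\begin{equation}\label{eq:approx}
|\Lambda(G^2)-\Lambda(H)|\le\Delta/24,\qquad\|\Lambda(x(G-\one_H))\|\le\Delta/24 .
\end{equation}
If $\Lambda(H)\le-\Delta/2$, stop. In that case $\Lambda(G^2)\le-\Delta/4$.

Suppose instead that $\Lambda(H)>-\Delta/2$. The distance from $\nu$ to the line through $u$ is at most $s_i$, so $\ip\nu u\ge\sqrt{\|\nu\|^2-s_i^2}\ge\|\nu\|-s_i^2$. Hence $\kappa(a)\ge1+\Delta-s_i^2$, and \eqref{eq:half} gives
\begin{equation}\label{eq:continue}
R(H^c)+\Delta/2<s_i^2 .
\end{equation}
Direct integration gives $\gamma_\mu(x\one_{H^c})=Q(a/2)\mu-\varphi(a/2)u$ and $\gamma(x\one_{H^c})=-\varphi(a/2)u$. Therefore
\[
\Lambda(x\one_{H^c})=R(x\one_{H^c})-Q(a/2)\,\nu .
\]
Define
\[
\nu_{i+1}=\nu_0-\frac{\Pi_V\Lambda(x(1-G))}{Q(a/2)} .
\]
Since $Q(a/2)\ge1/3$, the bounds \eqref{eq:holder}, \eqref{eq:approx} and \eqref{eq:continue} yield
\[
\|\nu-\nu_{i+1}\|\le3\|\Pi_VR(x\one_{H^c})\|+\Delta/8\le O(s_i^{1.9})+s_i^2/4 .
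\]
This is at most $s_{i+1}$ if $s_0$ is a small enough absolute constant.

By \eqref{eq:continue}, the construction stops at some $i\le i_*=\lceil\log_2(2/\Delta)\rceil$. Take $k=\max(i_*,\deg p)$. The vector $\nu_0$ is a combination of $\cW_0$ whose coefficients have $\ell_1$-norm at most $3L^{11}$. Expand $p$ at each step, and use $\|\nu_i\|\ge1$, $|a|\le1$ and $Q(a/2)\ge1/3$. By induction, $\nu_i$ is a combination of $\cW_i$, and the corresponding $G$ is a combination of monomials over $\cW_i$, with $\ell_1$-norms bounded in terms of $\eps$ and $\alpha$ alone. Let $B\ge1$ be such a bound for the final $G$. Then $\lambda_{\min}(M_k)\le-\Delta/(4B^2)$, and we take $\rho=\Delta/(9B^2)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

\paragraph{From thinning to truncation.}
Let $\omega:\R\to[0,1]$ have mean $\bar\omega\ge1-\eps$ under $\cN(a,1)$, and let $A$ have density $\omega(z)\varphi(z-a)/\bar\omega$. For a unit vector $v$, let $P_v$ be the product of $A$ along $v$ and the standard Gaussian on $v^\perp$. We claim that $P_v^{\otimes n}$ is a limit, in total variation, of mixtures of laws $\cN(av,I_d,S)^{\otimes n}$ with $\gamma_{av}(S)=\bar\omega$.

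Work in the coordinate $U=\Phi(\ip vx-a)$, which is uniform on $[0,1]$ under $\gamma_{av}$. Cut $[0,1]$ into $N$ equal cells, and let $\omega_N$ be the cellwise average of $\omega$. View each cell as a circle, and keep a uniformly rotated arc of relative length $\omega_N$, independently across cells. This defines a random set $S$ of mass exactly $\bar\omega$.

Relative to $\gamma_{av}^{\otimes n}$, the resulting mixture has density at most $\bar\omega^{-n}$. The density equals $\prod_i(\omega_N(U_i)/\bar\omega)$ whenever the $U_i$ lie in distinct cells, which fails on a set of measure at most $n^2/N$. Since $\int_0^1|\omega_N-\omega|\,dU\to0$, the claim follows. So a correct tester must also answer correctly on $P_v$, regarded as an instance with mean $av$.

\paragraph{Impossibility.}
The function $\min(\varphi(z),\varphi(z-\alpha))$ has integral $1-\eps\kappa(\alpha)$, which is at least $1-\eps$ when $\alpha\le\alpha_-$. Its normalization has the above form both for $a=0$ and for $a=\alpha$. No tester can then exist.

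\paragraph{The hard instance.}
Let $\alpha_-<\alpha\le\alpha_+$, so that $T>2.5$. The bound $n^*\gtrsim\sqrt d/\alpha^2$ holds even without truncation \cite{DKS17}. It proves the lemma for $d=1$, because $T^2Q(T)\log T=O(1)$. Assume that $d\ge2$.

Define $s>1$ by $\lambda(s)=(1-\eps)T$, and let $q=Q(s)$. The condition $\alpha\le\alpha_+$ says exactly that $q\ge\eps$. Since $\eps T^2\le1$, we have $s=T+O(1/T)$, and so $q\asymp Q(T)$. Take $a=\alpha$ and
\[
\omega(z)=1-\frac\eps q\,\one\{z>\alpha+s\}.
\]
Then $\bar\omega=1-\eps$, and $A$ has mean $\alpha-\eps\lambda(s)/(1-\eps)=0$. Its density relative to $\cN(0,1)$ is
\[
f=\frac{\ell-(\eps/q)g}{1-\eps},\qquad\ell(z)=e^{\alpha z-\alpha^2/2},\qquad g(z)=\ell(z)\one\{z>\alpha+s\}.
\]
Let subscripts denote coefficients in the orthonormal Hermite basis. We have $f_0=1$ and $f_1=0$, so
\[
\gamma\Big(\frac{dP_v}{d\gamma}\,\frac{dP_{v'}}{d\gamma}\Big)=1+\xi(\ip v{v'}),\qquad\xi(r)=\sum_{j\ge2}f_j^2r^j .
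\]

\paragraph{Bounding the correlation.}
Let $0\le r<1$. For $1\le p\le2$, since $\alpha s\le1$,
\[
\int g^p\varphi=e^{p(p-1)\alpha^2/2}\,Q(s-(p-1)\alpha)\lesssim q .
\]
Gaussian hypercontractivity \cite{Nel73} states that $\sum_jg_j^2r^j\le(\int g^{1+r}\varphi)^{2/(1+r)}$. This sum is therefore $O(q^{1+(1-r)/(1+r)})$. We use this bound directly for $r\ge1/2$. For $r<1/2$ we use
\[
\sum_{j\ge2}g_j^2r^j\le4r^2\sum_jg_j^22^{-j}\lesssim r^2q^{4/3}.
\]
Also $\ell_j^2=\alpha^{2j}/j!$, so $\sum_{j\ge2}\ell_j^2r^j\le\alpha^4r^2\le\eps^2r^2$. Altogether,
\[
\xi(r)\lesssim\frac{\eps^2}q\,r^2q^{(1-r)/3}.
\]
If $1-r\ge1/T$, then $q^{(1-r)/3}\lesssim e^{-T/6}\lesssim1/\log T$, and $r^2\le\log\frac1{1-r^2}$. If $1-r<1/T$, then $\log\frac1{1-r^2}\ge\log(T/2)\gtrsim\log T$. Since $|\xi(r)|\le\xi(|r|)$, we conclude that
\begin{equation}\label{eq:xi}
|\xi(r)|\lesssim\frac{\eps^2}{q\log T}\,\log\frac1{1-r^2}\qquad(-1<r<1).
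\end{equation}

\paragraph{The second moment.}
Let $v$ and $v'$ be independent uniform unit vectors, and let $r=\ip v{v'}$. Then $1-r^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law. In terms of the beta function $\mathrm B$,
\[
\E(1-r^2)^{-(d-1)/4}=\frac{\mathrm B(\frac{d-1}4,\frac12)}{\mathrm B(\frac{d-1}2,\frac12)}\le C_0
\]
for an absolute constant $C_0$, because the ratio is finite for $d\ge2$ and tends to $\sqrt2$. Fix $c_0\in(0,1)$ with $C_0^{c_0}\le10/9$. If $n\le c\,dq\log T/\eps^2$ for a small absolute constant $c$, then \eqref{eq:xi} and Jensen's inequality give
\[
1+\chi^2\big(\E_vP_v^{\otimes n}\,\big\|\,\gamma^{\otimes n}\big)=\E(1+\xi(r))^n\le\E(1-r^2)^{-c_0(d-1)/4}\le C_0^{c_0}\le\frac{10}9 .
\]
The two laws are then within total variation distance $1/6$, whereas a correct tester requires distance at least $1/3$. Hence $n^*\gtrsim dQ(T)\log T/\eps^2$. \qed

\end{document}
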